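# THE RELATIVE PRICE OF NOISY VALIDATION: EXACT APPROXIMATION FACTORS FROM REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated measurements with dependent errors may never reveal which predictor is best. We ask by what *factor* the chosen predictor's risk can exceed the best one, and answer exactly. Let $u$ bound the error variance of a panel's average log reading. Without any bound on the errors' support, the optimal factor is $1+u$ when candidates may be combined. When one candidate must be named, it is $r^2$, where $r+1/r=1+\sqrt{1+u}$. We also find the exact factor for randomized selection, and all three factors when no multiplier links readings to the target. The six constants hold at every noise level. The optimal rules start from a deliberately low regression whose error is controlled by the target's own variability. With a shared multiplier and bounded errors, $n$ panels attain the constants for $M$ candidates up to $O(\sqrt{\log M/n})$. For errors of small radius $b$, an additive resolution floor $\beta$ becomes a relative loss $\Theta(\sqrt{b\beta})$ for selection and $\Theta(b\beta)$ for aggregation.

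## 1 INTRODUCTION

Whether a validation mistake matters depends on how good the candidates are. An excess risk of $10^{-4}$ is negligible when the best risk is $10^{-1}$ and ruinous when it is $10^{-6}$. An additive limit on validation therefore becomes more worrying as predictors improve.

Anonymous (2027) established such a limit for a positive target measured on the log scale by uncorrelated but dependent readers. Two latent worlds can generate identical data and rank two predictors oppositely. For errors bounded by a small $b$, the hidden risk gap has order $b^3$. That theorem fixes the candidates and does not compare the gap with their risks. It leaves open whether noisy validation can be forced to choose a model arbitrarily many times worse than the best.

We show that it cannot. **The factors:** Theorem 1 gives the exact worst-case risk ratio for three requests, with and without a shared multiplier. **The rules:** one convex program produces a lower bound on the regression function, and asymmetric distances to this bound select optimally. Theorem 4 implements this on arbitrary input spaces without estimating conditional laws. **The value of information:** Theorem 5 finds the relative loss under each information interface of Anonymous (2027). Proposition 6 shows that calibrating from reader differences alone cannot give any finite factor.

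**Relation to earlier work.** The measurement model and the device of swapping a component between target and noise come from Anonymous (2027), who also observe that deterministic targets are identified. Independent errors permit deconvolution (Kotlarski, 1967), whereas dependent measurements lead to partial identification (Chen et al., 2026). Decisions in that setting are usually judged by additive regret (Yata, 2025; Li & Yang, 2026). Optimal multiplicative factors are known for density selection, where proper and improper rules give 3 and 2 (Bousquet et al., 2019), and up to constants for misspecified value estimation (Amortila et al., 2023). We borrow this criterion, and the latter paper's use of a zero-error instance to pin down a rule. Smearing (Duan, 1983) corrects retransformation bias when the target itself is observed. We know of no earlier finite factor for the present model.

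## 2 MEASUREMENTS, RISKS AND REQUESTS

An object has input $H$, target $Y$ and $J\ge2$ log readings:

$$Y=e^T\in(0,1),\qquad Z_j=T+\gamma_j+\eta_j,\qquad \sum_j\gamma_j=0. \tag{1}$$

A *world* is a joint law of these variables. Only $(H,Z)$ is observed.

**Two assumption sets.** Fix $v>0$. The *general class* requires

$$\mathbb E[\eta_j\mid T,H]=0,\qquad \mathbb E[\eta_j\eta_l\mid T,H]=0\ \ (j\ne l),\qquad \mathbb E[\eta_j^2\mid H]\le v. \tag{2}$$

The *stable class* also requires $\mathbb E[e^{\eta_j}\mid T,H]=G_j$ for unknown finite constants $G_j$. Every world of Anonymous (2027) with $|\eta_j|\le b$ is stable with $v=b^2$. Neither class imposes a support bound.

Write $S=J^{-1}\sum_jZ_j=T+\bar\eta$ and $X=J^{-1}\sum_je^{Z_j}$. By (2),

$$\mathbb E[\bar\eta\mid T,H]=0,\qquad \mathbb E[\bar\eta^2\mid H]\le u:=v/J.$$

Let $\mu=\mathbb E[Y\mid H]$, $\sigma^2=\operatorname{Var}(Y\mid H)$ and $s^2=\mathbb E\sigma^2$. With norms in $L^2(P_H)$,

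$$R(f)=\mathbb E(Y-f(H))^2=s^2+\|f-\mu\|^2.$$

Stability supplies a shared multiplier: $\mu=\lambda^*m$, where $m=\mathbb E[X\mid H]$ and $1/\lambda^*=J^{-1}\sum_je^{\gamma_j}G_j\ge1$.

**Three requests.** A population rule receives $P_{H,Z}$, the declared class and a pool $\mathcal F$ of $M<\infty$ predictors with values in $[0,1]$.

- *Deterministic selection* returns a member of $\mathcal F$.
- *Randomized selection* returns a distribution on $\mathcal F$ and is charged its mean risk.
- *Aggregation* may return any predictor. Our rules for Theorems 1 and 4 need only convex combinations.

The *optimal factor* is the infimum of the $\rho$ for which some rule guarantees

$$R(\text{output})\le\rho\min_{g\in\mathcal F}R(g)$$

for every input space, world in the class and finite pool.

**A simple example.** Suppose $Y\equiv.5$ and $\mathcal F=\{.5,.505\}$. A multiplier that is one percent too large selects the second candidate. Its regret is only $2.5\times10^{-5}$, but its risk ratio is infinite. A finite factor requires a correction that becomes exact as the target becomes predictable.

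## 3 PANEL VARIANCE DETERMINES THE OPTIMAL FACTOR

Define $r>1$ and $\chi\in(0,1)$ by

$$r+\frac1r=1+\sqrt{1+u},\qquad \chi^2=\max_{0\le q\le1}\frac{4uq^2(1-q)}{1+uq}. \tag{3}$$

**Theorem 1 (Exact approximation factors).** *For every $J\ge2$ and $v>0$, the optimal factors are attained and equal:*

| Request | Stable class | General class |
|---|---|---|
| Aggregation | $1+u$ | $1+u$ |
| Randomized selection | $1/(1-\chi)$ | $1+u+\sqrt{u^2+u}$ |
| Deterministic selection | $r^2$ | $1+u+\sqrt{u^2+2u}$ |

*The lower bounds persist when the biases are known to vanish and the conditional variances are known to equal $v$. In the stable column they hold with two candidates and errors independent of $(T,H)$.*

As $u\to0$, the three stable factors exceed one by asymptotically $u$, $\frac4{3\sqrt3}\sqrt u$ and $\sqrt{2u}$. Combining candidates thus squares the order of the relative loss. As $u\to\infty$, all three are asymptotic to $u$, while both general selection factors are asymptotic to $2u$. Stability is therefore worth nothing for aggregation and a factor of two for selection at high noise. With three readers and $v=.32$, the synthetic setting of Anonymous (2027), the stable factors are about $1.11$, $1.32$ and $1.58$.

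### 3.1 A rare collapse can belong to the target or to the panel

For small $\delta>0$, let

$$B_\delta=\begin{cases}\delta&\text{with probability }u/(u+\delta^2),\\ -u/\delta&\text{otherwise.}\end{cases} \tag{4}$$

It has mean zero and variance $u$. Take independent $B\sim B_\delta$ and $A\sim B_{\delta^2}$. As in Anonymous (2027), let $V$ be an independent uniform permutation of $(J-1,-1,\dots,-1)$ times a fair sign. Then $\mathbb EV_j^2=J-1$ and $\mathbb EV_jV_l=-1$. Consider two worlds with zero biases:

| World | $T$ | $\eta_j$ | $\mathbb E(2Y)$ | $\operatorname{Var}(2Y)$ |
|---|---|---|---|---|
| Low | $A-\log2$ | $B+\sqrt u\,V_j$ | $1+O(\delta^2)$ | $O(\delta^4)$ |
| High | $B-\log2$ | $A+\sqrt u\,V_j$ | $1+\delta+O(\delta^2)$ | $\delta^2/u+O(\delta^3)$ |

The readings coincide, and the errors are uncorrelated with variance $v$. The high world has the larger mean, but its target occasionally collapses toward zero. Raising the mean by $\delta$ thus costs about $\delta^2/u$ in unavoidable risk. The next section shows that no world can raise it more cheaply.

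## 4 FROM A LOWER REGRESSION TO OPTIMAL DECISIONS

### 4.1 Remove the least favorable noise

Define the *lower regression*

$$c=\operatorname*{ess\,inf}_{\xi}\ \mathbb E[e^{S-\xi}\mid H], \tag{5}$$

where $\xi$ ranges over functions of $(H,S)$ with $\mathbb E[\xi\mid H]=0$ and $\mathbb E[\xi^2\mid H]\le u$. This convex program involves only the observed law. It is a mean-preserving transport perturbation, of the kind whose small-radius sensitivity is studied by Bartl et al. (2021). Because the exponential is its own derivative, the sensitivity here is the target's standard deviation.

**Lemma 2 (One-sided error).** *In every world of the general class, $0\le\mu-c\le\sqrt u\,\sigma$ almost surely.*

*Proof.* The choice $\xi=\mathbb E[\bar\eta\mid H,S]$ is feasible. Jensen's inequality gives $e^{S-\xi}\le\mathbb E[Y\mid H,S]$, so $c\le\mu$. For any feasible $\xi$,

$$e^{S-\xi}=Ye^{\bar\eta-\xi}\ge Y(1+\bar\eta-\xi).$$

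Now $\mathbb E[Y\bar\eta\mid H]=0$ and $\mathbb E[Y\xi\mid H]=\mathbb E[(Y-\mu)\xi\mid H]\le\sqrt u\,\sigma$. ∎

In particular, $R(c)\le(1+u)s^2$. In the stable class, replace $c$ by $\lambda_0m$ with $\lambda_0=\operatorname{ess\,sup}(c/m)$. This function lies between the old $c$ and $\mu$, so the lemma still holds. The error $\mu-c$ now points in the known direction $\mathbf e=m/\|m\|$.

### 4.2 Measure distance asymmetrically

Call $(z,s)$ a *state* if $z\ge0$ is a function with $\|z\|^2\le us^2$. Put

$$Q_{z,s}(f)=s^2+\|f-c-z\|^2.$$

By Lemma 2, the true risk is $Q_{z,s}$ for some state.

**Lemma 3 (Decision geometry).** *Fix an $L^2$ space, an element $c$ and a finite pool. For each request, one output satisfies $Q_{z,s}(\mathrm{output})\le\rho\min_{\mathcal F}Q_{z,s}$ in all states, with $\rho$ from the general column. If $z$ is restricted to nonnegative multiples of a given unit vector $\mathbf e$, the same holds with $\rho$ from the stable column.*

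Aggregation projects $c$ onto the convex hull of the pool. Randomized selection solves a zero-sum game against the states. Deterministic selection minimizes

$$\underbrace{\|(f-c)_+\|^2+\rho\|(f-c)_-\|^2}_{\text{general class}}\qquad\text{or}\qquad\underbrace{\|f-c\|-\tfrac{r-1}{r+1}\langle f-c,\mathbf e\rangle}_{\text{stable class}}. \tag{6}$$

The first criterion is the asymmetric squared loss of Newey & Powell (1987). The level sets of the second are ellipsoids with a focus at $c$. Both favor candidates above $c$. Appendix A proves the lemma and the matching lower bounds.

### 4.3 Two convex programs, three requests

Conditional laws cannot be learned uniformly on arbitrary input spaces, but the rules do not need them. It suffices to replace $m$ by the shortest nonnegative vector having the right inner products with the pool. This step adapts multiaccuracy (Kim et al., 2019) and minimum-norm balancing (Zubizarreta, 2015).

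**Algorithm 1** Decisions from a sample lower regression

**Require:** $\mathcal F$, $u$, a bound $|Z_j-T|\le b$, a level $\alpha$, and two independent samples of $n$ panels with empirical means $P_n'$ and $P_n$. Norms are in $L^2(P_n)$.

1. Set $\epsilon=e^{2b}(1+b)^2\sqrt{2\log(18M^2/\alpha)/n}$.
2. Choose $w\in[0,e^b]^n$ of least norm subject to $|P_n[wf]-P_n'[Xf]|\le2\epsilon$ for all $f\in\mathcal F$. If none exists, set $w=0$.
3. Compute
$$L=\inf_{\xi\in\mathbb R^n}\left\{P_n[we^{S-\xi}]:\ |P_n[w^2\xi]|\le\epsilon,\ \ P_n[w^2\xi^2]\le u\|w\|^2+\epsilon\right\}.$$
4. Set $\widehat\lambda=(L-\epsilon)_+/(P_n[wX]+\epsilon)$.
5. Apply the stable rule of Lemma 3 with $c=\widehat\lambda w$ and $\mathbf e=w/\|w\|$, taking $\mathbf e=1$ if $w=0$.

**Theorem 4 (Exact factors from samples).** *In every stable world with $|Z_j-T|\le b$, with probability at least $1-\alpha$, all three outputs of Algorithm 1 satisfy*

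$$R(\mathrm{output})\le\rho\min_{g\in\mathcal F}R(g)+C(b,u)\sqrt{\frac{\log(2M/\alpha)}n},$$

*where $\rho$ is the corresponding stable factor. For $\alpha<1/2$, no procedure achieves a smaller leading constant, valid for all $b$, with a remainder vanishing as $n\to\infty$.*

The support radius enters only the term that more data remove. Appendix B gives the proof.

## 5 WHICH INFORMATION LOWERS THE FACTOR?

The worlds of Section 3.1 have rare, large log errors. We now exclude them by using the classes of Anonymous (2027). Fix $J\ge3$ and $\theta\in(0,1)$.

- $\mathcal C_2$ consists of stable worlds with zero biases, $|\eta_j|\le b$ and marginal variances $\mathbb E\eta_j^2=\theta b^2$.
- $\mathcal C_{3,\kappa}$ also requires $|\mathbb E\eta_j^3|\le\kappa$ for all $j$.
- $\mathcal C_{\psi,\kappa}$ instead requires $|\psi_i|\le\kappa$ for a declared triple $(i,j,l)$, where $\psi_i=\mathbb E[(Z_i-Z_j)^2(Z_i-Z_l)]-\mathbb E\eta_i^3$.

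**Theorem 5 (The relative frontier).** *For $0<b\le b_0(J,\theta)$ and $0\le\kappa\le b^3$, the optimal factor minus one has the following orders, with constants depending only on $(J,\theta)$.*

| Information | Additive floor $\beta$ (Anonymous, 2027) | Either kind of selection | Aggregation |
|---|---|---|---|
| $\mathcal C_2$ | $b^3$ | $\Theta(b^2)$ | $\Theta(b^4)$ |
| $\mathcal C_{3,\kappa}$ or $\mathcal C_{\psi,\kappa}$ | $\kappa+b^4$ | $\Theta(\sqrt{b\kappa}+b^{5/2})$ | $\Theta(b\kappa+b^5)$ |

The last two columns are $\sqrt{b\beta}$ and $b\beta$. Exact third-order information gains a full power of $b$ in additive resolution, but only half a power in relative selection loss. The proof in Appendix C rests on a pointwise inequality: any two of these worlds with the same observed law satisfy

$$\max(\mu,\mu')\,|\mu-\mu'|\le Cb\,(\sigma^2+\sigma'^2). \tag{7}$$

Exploiting this inequality requires more than calibrating the readers against each other.

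**Proposition 6 (Reader differences are insufficient).** *On $\mathcal C_2$ with $b\le b_0$, a rule that uses only the joint law of $H$ and the reader differences, together with the functions $\mathbb E[e^{Z_j}\mid H]$, has infinite factor for all three requests.*

This covers the population limit of the calibrated-interval procedure of Anonymous (2027), whose additive guarantees remain valid. Program (5) escapes the obstruction by using the distribution of the panel average.

## 6 CONCLUSION

Dependent readers can hide the best model, but the risk they hide is at most an explicit multiple of the best risk. That multiple is determined by the variance of the panel average, the request, and whether a shared multiplier exists. Two questions remain open. Theorem 5 gives orders rather than exact constants at a fixed support radius, and Theorem 4 covers only the stable class.

## A COMPLETE PROOF OF THE EXACT FACTORS

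Sections A.1–A.3 prove Lemma 3, which with Lemma 2 gives the upper bounds of Theorem 1. Translate so that $c=0$ and put $k=1/u$. Increasing $s$ only helps a guarantee with $\rho>1$, so assume $s^2=k\|z\|^2$. We use the elementary inequality

$$(x+y)^2\le\rho x^2+\frac\rho{\rho-1}y^2. \tag{8}$$

### A.1 Aggregation

Let $f$ be the projection of $0$ onto the convex hull. For $g\in\mathcal F$ we have $\|g\|^2\ge\|f\|^2+\|g-f\|^2$. Therefore

$$Q(f)-Q(g)\le-\|g-f\|^2+2\langle z,g-f\rangle\le\|z\|^2=us^2\le uQ(g).$$

### A.2 Deterministic selection

**General class.** The stated factor satisfies $(\rho-1)^2=2u\rho$. Let $\Phi(x)=x_+^2+\rho x_-^2$. For real $x$ and $z\ge0$,

$$(x-z)^2\le\Phi(x)+\frac\rho{\rho-1}z^2,\qquad \Phi(x)\le\rho(x-z)^2+\frac\rho{\rho-1}z^2.$$

The first is immediate for $x\ge0$ and the second for $x<0$. The other two cases are (8). If $f$ minimizes $\int\Phi(f)$ over the pool, integrating gives, for every $g\in\mathcal F$,

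$$\|f-z\|^2\le\rho\|g-z\|^2+\frac{2\rho}{\rho-1}\|z\|^2=\rho\|g-z\|^2+(\rho-1)s^2.$$

Adding $s^2$ proves the claim.

**Stable class.** Write $z=t\mathbf e$. The rule in (6) minimizes

$$N(f)=\frac{(r+1)\|f\|-(r-1)\langle f,\mathbf e\rangle}{2r},\qquad \frac{\|f\|}r\le N(f)\le\|f\|.$$

By (3),

$$\frac u{1+u}=1-\frac{r^2}{(r^2-r+1)^2}=\frac{(r^2-1)(r^4-1)}{(r^3+1)^2}.$$

With $t_*=(r^4-1)/(r^3+1)$, this yields the identity

$$r^2\{kt^2+(r-t)^2\}-\{kt^2+(1+t)^2\}=(r^2-1)(1+k)(t-t_*)^2\ge0. \tag{9}$$

Taking $t=r$ shows that $1+u(1+1/r)^2\le r^2$.

Let $f$ be the minimizer. If $N(f)=0$, then $f=0$ and its ratio is at most $1+u\le r^2$. Otherwise rescale so that $N(f)=1$. Put $\mathbf a=(r-1)\mathbf e$. For every $g$, expansion gives

$$\|g-\mathbf a\|^2-(r+1-\|g\|)^2=4r(N(g)-1).$$

For the minimizer, $1\le\|f\|\le r$, so $\|f-\mathbf a\|=r+1-\|f\|\le r$. Convexity for $t\le r-1$ and the triangle inequality for $t\ge r-1$ imply

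$$\|f-t\mathbf e\|\le\max(r,1+t).$$

Every $g\in\mathcal F$ has $N(g)\ge1$, so

$$r+1\le\|g\|+\|g-\mathbf a\|\le2\|g-t\mathbf e\|+t+|t-r+1|.$$

Thus $\|g-t\mathbf e\|\ge\min(1,r-t)$. There are three cases.

- If $t\le r-1$, then $Q(f)/Q(g)\le(s^2+r^2)/(s^2+1)\le r^2$.
- If $r-1\le t\le r$, apply (9).
- If $t>r$, then $Q(f)/Q(g)\le Q(f)/s^2\le1+u(1+1/t)^2\le r^2$.

### A.3 Randomized selection

It suffices to show that every finitely supported prior on states satisfies

$$\min_f\mathbb EQ(f)\le\rho\,\mathbb E\min_fQ(f).$$

Indeed, von Neumann's minimax theorem then gives a valid distribution on $\mathcal F$ for each finite set of states. Compactness of the simplex gives one for all states.

Given a prior, put $\bar z=\mathbb Ez$, $D=\|z-\bar z\|$ and $d=\min_f\|f-\bar z\|$. The left side equals $\mathbb Es^2+\mathbb ED^2+d^2$, and $\|f-z\|\ge(d-D)_+$ for every candidate. It is therefore enough to prove, for all $d\ge0$,

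$$\mathbb Es^2+\mathbb ED^2+d^2\le\rho\{\mathbb Es^2+\mathbb E(d-D)_+^2\}. \tag{10}$$

**General class.** The stated factor satisfies $1+\rho/(\rho-1)=k(\rho-1)$. Since $d\le(d-D)_++D$, inequality (8) gives

$$d^2+D^2\le\rho(d-D)_+^2+k(\rho-1)D^2.$$

Now (10) follows from $k\mathbb ED^2\le k\mathbb E\|z\|^2=\mathbb Es^2$.

**Stable class.** Here $\rho=1/(1-\chi)$. Taking $q=1/2$ in (3) gives $\chi^2\ge u/(2+u)\ge u^2/(1+u)^2$, so $\rho\ge1+u$.

Write $z=t\mathbf e$. For fixed $d$ and $\mathbb Et$, inequality (10) is linear in the law of $t$. Every finitely supported law is a mixture of laws with the same mean and at most two atoms. One atom is trivial. With two atoms, shifting the lower one to zero preserves $D$ and decreases $\mathbb Es^2$, which makes (10) harder.

After rescaling, we may thus assume $t=1$ with probability $p$ and $t=0$ with probability $q=1-p$. With $\Omega=pq+kp$, the claim becomes

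$$d^2+\Omega\le\rho\{kp+q(d-p)_+^2+p(d-q)_+^2\}. \tag{11}$$

- If $d\le p$, the left side is at most $(1+k)p\le\rho kp$.
- If $d\ge\max(p,q)$, the braces equal $d^2+\Omega-4pqd$. Definition (3) gives $2pq\le\chi\sqrt\Omega$, so $4pqd\le\chi(d^2+\Omega)$, as required.
- If $p<d<q$, put $y=d-p$, so that $p<(1-y)/2$. Then (11) reads
$$qy^2+p(1+y)^2+kp\le\rho(kp+qy^2).$$
For fixed $y$ both sides are affine in $p$. The inequality holds at $p=0$. It also holds at $p=(1-y)/2$, where $d=q\ge p$ and the previous case applies.

This completes Lemma 3. ∎

### A.4 One observed law supplies every lower bound

Let $H$ be uniform on $K$ inputs and independent of $(A,B,V)$. For a set $I$ of inputs, use the high world of Section 3.1 on $I$ and the low world elsewhere. For small $\delta$, these worlds satisfy (1)–(2), have bounded errors and share one observed law. When $K=1$, the errors are independent of $(T,H)$, so the worlds are stable.

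For a fixed function $x$, the candidate $f=(1+\delta x)/2$ lies in $[0,1]$ for small $\delta$. The moments in Section 3.1 give

$$\frac4{\delta^2}R(f)\longrightarrow k\|\mathbf 1_I\|^2+\|x-\mathbf 1_I\|^2\qquad(\delta\to0). \tag{12}$$

This is $Q(x)$ in the state $z=\mathbf 1_I$, $s^2=k\|z\|^2$. Ratios are unchanged when states and candidates are scaled together. A rule must give the same output in all these worlds, so the following configurations bound its factor from below.

**Aggregation, both classes.** Take $K=1$, states $z\in\{0,1\}$ and pool $\{0,1\}$. In the first world the best normalized risk tends to zero. A finite factor therefore forces the output's coordinate $x$ to tend to zero. Its ratio in the second world tends to $(k+1)/k=1+u$.

**Deterministic, stable.** Take $K=1$, states $\{0,t_*\}$ and pool $\{-1,r\}$. Choosing $r$ has ratio $r^2$ in the first state. By (9), choosing $-1$ has ratio $r^2$ in the second.

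**Randomized, stable.** Take $K=1$ and let $q$ attain (3). Give states $0$ and $1$ probabilities $q$ and $p$, and use the pool $\{p-\sqrt\Omega,\ p+\sqrt\Omega\}$. Each candidate has mean risk $2\Omega$. Using the lower candidate in state $0$ and the upper one in state $1$ has mean risk

$$2\Omega-4pq\sqrt\Omega=2\Omega(1-\chi).$$

The factor is at least $1/(1-\chi)$.

For the last two cases, take the orthonormal states $\mathbf e_i=\sqrt K\,\mathbf 1_{\{i\}}$, each with $s^2=k$.

**Deterministic, general.** Take $K=2$ and the stated $\rho$, so that $k=2\rho/(\rho-1)^2$. Use the pool

$$\frac{\rho\mathbf e_1-\mathbf e_2}{\rho-1},\qquad\frac{\rho\mathbf e_2-\mathbf e_1}{\rho-1}.$$

Each candidate loses in one state, with ratio

$$\frac{k+2\rho^2/(\rho-1)^2}{k+2/(\rho-1)^2}=\rho.$$

**Randomized, general.** Use the pool $\{d\mathbf e_i\}_{i\le K}$ with $d=\sqrt{1+k}$. Under the uniform prior, each candidate has mean risk $2d^2-2d/K$. In each state the best risk is $2d^2-2d$. As $K\to\infty$, the ratio tends to $d/(d-1)=1+u+\sqrt{u^2+u}$.

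This completes Theorem 1. ∎

## B FINITE-SAMPLE GUARANTEES

**One event.** Consider the averages $P_n'[Xf]$, $P_n[mf]$, $P_n[fg]$ and $P_nY^2$ for $f,g\in\mathcal F$. Consider also the averages of

$$wY,\qquad wX,\qquad w^2\bar\eta,\qquad wY\bar\eta,\qquad w^2\bar\eta^2.$$

For these five, condition on the first sample and on the inputs of the second. This fixes $w$ and leaves the summands independent. With $a=P_n[wm]$, their conditional means are $\lambda^*a$, $a$, $0$, $0$ and at most $u\|w\|^2$.

There are at most $9M^2$ averages, with summands bounded in absolute value by $e^{2b}(1+b)^2$. By Hoeffding's inequality, all lie within $\epsilon$ of their respective means with probability at least $1-\alpha$. Work on this event.

**The direction.** The vector $m$ is feasible in step 2. Since $w$ is the projection of zero onto a convex set containing $m$,

$$a\ge\|w\|^2,\qquad |P_n[wf]-\mathbb E[mf]|\le3\epsilon\quad(f\in\mathcal F). \tag{13}$$

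**The multiplier.** The vector $\xi=\bar\eta$ is feasible in step 3, so $L\le\lambda^*a+\epsilon$. Hence $\Delta:=\lambda^*-\widehat\lambda\in[0,1]$. Conversely, every feasible $\xi$ satisfies

$$\begin{aligned}P_n[we^{S-\xi}]&\ge P_n[wY]+P_n[wY\bar\eta]-\lambda^*P_n[w^2\xi]-P_n[(Y-\lambda^*w)w\xi]\\&\ge\lambda^*a-3\epsilon-\|Y-\lambda^*w\|\sqrt{u\|w\|^2+\epsilon}.\end{aligned}$$

Since $\widehat\lambda(a+2\epsilon)\ge L-\epsilon$, (13) implies

$$\Delta\|w\|^2\le\Delta a\le\|Y-\lambda^*w\|\sqrt{u\|w\|^2+\epsilon}+6\epsilon.$$

Multiplying by $\Delta$ and using $2xy\le x^2+y^2$ gives

$$\Delta^2\|w\|^2\le u\|Y-\lambda^*w\|^2+(12+1/u)\epsilon. \tag{14}$$

**The state.** Expanding the square and using (13) gives

$$\|Y-\lambda^*w\|^2\le\mathbb EY^2-\lambda^{*2}\|w\|^2+3\epsilon.$$

Set $C_1=3+12/u+1/u^2$, $z=\Delta w$ and $s_*^2=\mathbb EY^2-\lambda^{*2}\|w\|^2+C_1\epsilon$. By (14), $(z,s_*)$ is a state along $\mathbf e$. Since $c+z=\lambda^*w$,

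$$Q_{z,s_*}(f)=\mathbb EY^2+P_nf^2-2\lambda^*P_n[wf]+C_1\epsilon.$$

This differs from $R(f)=\mathbb EY^2+\mathbb Ef^2-2\lambda^*\mathbb E[mf]$ by at most $(C_1+7)\epsilon$ throughout the convex hull of $\mathcal F$. Lemma 3 gives the guarantee, with remainder $(\rho+1)(C_1+7)\epsilon$.

**Optimality.** Each stable lower bound in A.4 uses two worlds with bounded errors and the same sample law. If a guarantee holds with probability above $1/2$ in both, some single output satisfies both inequalities. For each $\delta$, take $n$ so large that the remainder is at most $\delta^3$. It then disappears in (12), and A.4 bounds the leading constant from below. ∎

## C PROOF OF THE RELATIVE FRONTIER

Constants in this appendix depend only on $(J,\theta)$, and $b$ is sufficiently small.

### C.1 Disagreement between worlds requires target variance

We first prove (7). Couple the two worlds by drawing $(H,Z)$ and then drawing $T$ and $T'$ from their conditional laws. Both are within $b$ of $S$. Put

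$$y=\max(\mu,\mu'),\qquad x=T-\log y,\qquad x'=T'-\log y.$$

Fix a smooth, compactly supported $\varphi$ with $\varphi(t)=1+t+t^2/2$ on $[-1,1]$. We split $e^t$ into $\varphi(t)$ and a remainder.

**The locally quadratic part.** Let $\widehat u=\sum_j(Z_j-S)^2/[J(J-1)]$. Then $0\le\widehat u\le b^2$, and (2) gives $\mathbb E[\widehat u\mid T,H]=\mathbb E[\bar\eta^2\mid T,H]$. Define

$$\Psi=\varphi(S-\log y)-\tfrac12\widehat u\,\varphi''(S-\log y).$$

If $|x|\le1/2$ and $b\le1/2$, then $\mathbb E[\Psi\mid T,H]=\varphi(x)$ exactly. Otherwise Taylor's formula bounds the discrepancy by $Cb^3$, and $(e^x-1)^2$ is bounded away from zero. In both cases,

$$|\mathbb E[\Psi\mid T,H]-\varphi(x)|\le Cb^3(e^x-1)^2.$$

The same holds in the second world. As $\Psi$ is a function of $(H,Z)$, its conditional mean given $H$ is common to both.

**The remainder.** The function $g(t)=e^t-\varphi(t)$ satisfies $|g'(t)|\le C(e^t-1)^2$ on $\mathbb R$. Indeed, $g'(t)=e^t-1-t$ on $[-1,1]$, and $|g'(t)|\le e^t+C$ elsewhere. On any interval, $(e^t-1)^2$ is largest at an endpoint. Since $|x-x'|\le2b$,

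$$|g(x)-g(x')|\le Cb\{(e^x-1)^2+(e^{x'}-1)^2\}.$$

Take conditional expectations given $H$, add the two parts and multiply by $y^2$:

$$y|\mu-\mu'|\le Cb\{\sigma^2+\sigma'^2+|\mu-\mu'|^2\}.$$

Since $|\mu-\mu'|\le y$, the last term can be absorbed on the left. This proves (7).

### C.2 Upper bounds

For reader $i$, Taylor's formula gives $G_i=1+\theta b^2/2+\mathbb E\eta_i^3/6+O(b^4)$. Two worlds with the same observed law have third moments differing by at most $2b^3$ in $\mathcal C_2$, and by at most $2\kappa$ in either capped class. Since $\mu G_i=\mu'G_i'$ and $G_i,G_i'\ge1$,

$$\frac{|\mu-\mu'|}{\max(\mu,\mu')}\le|G_i-G_i'|\le C\beta.$$

Multiply by (7) and integrate. With $\omega=C\sqrt{b\beta}$, this gives $\|\mu-\mu'\|\le\omega(s+s')$.

Assign to each compatible world the closed interval with center $\lambda^*$ and radius $\omega s/\|m\|$. These intervals meet pairwise, so all contain the supremum $\lambda_0$ of their left endpoints. Thus $c=\lambda_0m$ satisfies $\|c-\mu\|\le\omega s$ in every compatible world.

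Returning $c$, clipped to $[0,1]$, has factor at most $1+\omega^2$. The candidate $f$ nearest to $c$ satisfies $\|f-\mu\|\le\|g-\mu\|+2\omega s$ for every $g\in\mathcal F$. Its factor is therefore at most $(1+2\omega)^2$.

### C.3 Lower bounds

**From separation to factors.** Suppose two worlds share an observed law. Put $\bar s=\max(s,s')$ and $\omega=\|\mu-\mu'\|/\bar s$, and assume $0<\omega\le1$.

Any predictor is at distance at least $\omega\bar s/2$ from one of the two regressions. The pool $\{\mu,\mu'\}$ therefore forces an aggregation factor of at least $1+\omega^2/4$.

For selection, use the pool

$$\frac{\mu+\mu'}2\pm\frac{\mu'-\mu}{\omega}. \tag{15}$$

The worlds have opposite winners, risk gaps $2\omega\bar s^2$ and best risks at most $2\bar s^2$. Any rule errs with probability at least $1/2$ in one world, so its factor is at least $1+\omega/2$. It remains to construct pairs with $\omega\asymp\sqrt{b\beta}$.

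**Admissible errors.** Let $a=c_0b$, where $2Jc_0^2\le\theta$ and $(2J+3)c_0\le1-\sqrt\theta$. Given a centered $U$ with $|U|\le3a$ and $\mathbb EU^2\le2a^2$, follow Anonymous (2027) in setting

$$\eta_j=U+\sqrt{\mathbb EU^2}\,V_j+\sqrt{\theta b^2-J\,\mathbb EU^2}\;\zeta_j, \tag{16}$$

with independent fair signs $\zeta_j$. These errors are bounded by $b$ and uncorrelated, with variance $\theta b^2$. Symmetry gives $\mathbb E\eta_j^3=\mathbb EU^3$ and $\psi_i=-\mathbb EU^3$.

For $\tau^2\le xy$, let $\mathsf L(x,y,\tau)$ be the centered law on $\{-x,0,y\}$ with variance $\tau^2$. Its third and fourth moments are $\tau^2(y-x)$ and $\tau^2(x^2-xy+y^2)$. For $0<\tau\le a$, take independent $A_1\sim\mathsf L(a,a,\tau)$ and $B_1\sim\mathsf L(a,2a,\tau)$. Both exponentials have variance $\tau^2(1+O(a))$, and

$$\ell(\tau):=\frac{\mathbb Ee^{B_1}}{\mathbb Ee^{A_1}}-1=a\tau^2\left(\tfrac16+O(a)\right).$$

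**One input.** Take $(T,U)=(A_1-\log2,\ B_1)$ in one world and $(B_1-\log2,\ A_1)$ in the other. The readings agree, the third moments are at most $a\tau^2$, and $\omega\asymp a\tau$.

For $\mathcal C_2$, the choice $\tau=a$ gives $\omega\asymp b^2$. For either cap with $\kappa>0$, the choice $\tau^2=\min(a^2,\kappa/a)$ gives $\omega\asymp\sqrt{b\kappa}$.

**Two inputs and a zero cap.** A second input can cancel the marginal skew while contributing almost no risk. Take further independent variables $A_2=\pm a$ with fair signs and $B_2\sim\mathsf L(2a,\,2a-a^2/2,\,a)$. Then

$$\mathbb EB_2^3=-\frac{a^4}2,\qquad \frac{\mathbb Ee^{B_2}}{\mathbb Ee^{A_2}}-1=\frac{a^4}{24}+O(a^5).$$

By continuity, choose $\tau<a$ so that $\ell(\tau)$ equals the second quantity. Then $\tau^2\sim a^3/4$. Give inputs $1$ and $2$ probabilities satisfying $\pi_1a\tau^2=\pi_2a^4/2$, so that $\pi_1\to2/3$. Set $y_1=1/2$ and $y_2=\tau$. On input $h$, use (16) with

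| World | $T$ | $U$ |
|---|---|---|
| First | $\log y_h+A_h$ | $B_h+A_{3-h}$ |
| Second | $\log y_h+B_h$ | $A_1+A_2$ |

The sum $T+U$ and the variance $\mathbb E[U^2\mid H]=\tau^2+a^2$ are common to both worlds, so their readings agree. Given $H$, each world's errors are independent of its target. The choice of $\tau$ makes $\mathbb E[e^U\mid H]$ constant, so both worlds are stable. The choice of $\pi_1$ makes the marginal third moment of $U$ zero, so both satisfy either cap for every $\kappa\ge0$.

Finally, $\bar s\asymp\tau\asymp a^{3/2}$ and $\|\mu-\mu'\|\asymp a^4$. Hence $\omega\asymp b^{5/2}$.

In both constructions $\mu'=(1+\ell)\mu$ and $\ell/\omega=O(\tau)$, so the candidates in (15) lie in $[0,1]$. Taking the better construction gives $\omega\asymp\sqrt{b\beta}$ and completes Theorem 5. ∎

### C.4 Proof of Proposition 6

Take one input and $\tau=a$. In one world let $Y\equiv1/2$ and use (16) with $U=B_1$. In the other let $Y\equiv(1+\ell(a))/2$ and $U=A_1$. Both worlds lie in $\mathcal C_2$. They have the same law of reader differences and the same means $\mathbb Ee^{Z_j}$.

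Let the pool consist of the two target values. The best risk is zero in each world. The rule's common output has positive risk in at least one of them, so no finite factor holds. ∎
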